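# Biased Stochastic Approximation Beyond the $1/\sqrt n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Miasojedow, Moulines and Wai (2019) analyzed stochastic approximation (SA) with a biased, non-gradient mean field $h$, a non-convex Lyapunov function and state-dependent Markov noise. They bounded $\mathbb E\|h\|^2$ by a bias term plus $O(\log n/\sqrt n)$. We show that any Hölder regularity of the Jacobian of $h$ improves the exponent, with no change to the recursion. If the Jacobian is Lipschitz, a local average of the iterates satisfies a bound in which $\sum\gamma_k^{7/3}$ replaces the classical term $\sum\gamma_k^2$. The resulting rate is $O(n^{-4/7})$, without logarithms, and it is optimal for the recursion with bounded step sizes. The proof rests on a pathwise inequality that holds for arbitrary noise. For mean fields of any smoothness order $p>1$, an extrapolated scheme attains $O(n^{-2p/(3p+1)})$ on a single trajectory. We apply the results to online EM and to policy gradient.

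**Keywords:** biased stochastic approximation, state-dependent Markov chain, iterate averaging, non-convex optimization

## 1. Introduction

An SA scheme searches for a zero of a mean field $h$ through the recursion
$$\eta_{k+1}=\eta_k-\gamma_{k+1}H_{\eta_k}(X_{k+1}),\tag{1}$$
where $\eta_k\in\mathbb R^d$ and $\gamma_k>0$. In the state-dependent setting, $X_{k+1}$ has law $P_{\eta_k}(X_k,\cdot)$ given the past $\mathcal F_k$, and $h(\eta)$ is the mean of $H_\eta$ under the stationary law of $P_\eta$. The field $h$ need not be a gradient. It is only assumed to be aligned, up to a bias $c_0$, with the gradient of a Lyapunov function $V$.

The main theorem of Karimi et al. (2019, Theorem 2), henceforth KMMW, states that a randomly stopped iterate satisfies
$$\mathbb E\|h(\eta_N)\|^2=O\Big(c_0+\frac{1+\sum_k\gamma_k^2}{\sum_k\gamma_k}\Big).\tag{2}$$
The second term is at best of order $n^{-1/2}$. Later work has broadened the non-gradient framework (Dieuleveut et al., 2023), sharpened the dependence on the mixing time (Dorfman and Levy, 2022; Even, 2023; Beznosikov et al., 2023), and obtained concentration bounds (Paul and Bhatnagar, 2026). To our knowledge, $n^{-1/2}$ remains the best rate for general non-convex SA with a non-gradient field and state-dependent noise. Faster rates are known for gradient methods on smoother objectives, and we review them in Section 2.

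In both applications of KMMW the mean field is infinitely differentiable, and (2) makes no use of this. Our contributions are as follows.

1. For a field of smoothness order $p\in(1,2]$, we prove (2) with $\sum_k\gamma_k^{(3p+1)/(p+1)}$ in place of $\sum_k\gamma_k^2$, for a local average of the iterates of (1). The bias term changes as explained after Theorem 1. The rate is $n^{-2p/(3p+1)}$, and we prove a matching lower bound in dimension three.
2. We reach the same rate for every $p>1$ with an extrapolated scheme, so the exponent approaches $2/3$. This scheme needs no continuity of the kernel in $\eta$.
3. We improve both corollaries of KMMW from $\log n/\sqrt n$ to $n^{-4/7}$, under their original assumptions and with their original updates.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$, and $|I|$ is the length of an interval. We write $H_{k+1}=H_{\eta_k}(X_{k+1})$ and $e_{k+1}=H_{k+1}-h(\eta_k)$.

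## 2. Averaged SA Schemes and Their Convergence

The iterates lie in a convex set $\mathcal H\subset\mathbb R^d$ and $\eta_0$ is deterministic. The function $V$ is continuously differentiable, and $\Delta=V(\eta_0)-\inf_{\mathcal H}V<\infty$. We assume the following on $\mathcal H$.

**A1.** $\|h\|^2\le c_0+c_1\langle\nabla V,h\rangle$, with $c_0\ge0$ and $c_1>0$.

**A2.** $\|\nabla V\|\le d_0+d_1\|h\|$, with $d_0\ge0$ and $d_1>0$.

**A3($p$).** The field $h$ is $L$-Lipschitz and $m=\lceil p\rceil-1$ times differentiable. For some $\rho>0$,
$$\Big\|h(\eta')-\sum_{j=0}^m\frac1{j!}D^jh(\eta)[\eta'-\eta]^j\Big\|\le\rho\|\eta'-\eta\|^p .$$

A1 and A2 are those of KMMW. A3 replaces their smoothness assumption on $V$, which we do not use. Set
$$b^2=c_0+c_1^2d_0^2,\qquad\chi=\max\{1,c_1d_1\}.$$
Throughout, $C$ denotes a constant that depends only on $p$ and $\chi$. We consider the two noise models of KMMW.

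**Case 1: martingale difference noise.** Here we put $K=0$.

**A4($q$).** $\mathbb E[e_{k+1}\mid\mathcal F_k]=0$ and $\mathbb E[\|e_{k+1}\|^q\mid\mathcal F_k]\le\sigma^q$.

**Case 2: state-dependent Markov noise.**

**A5($q$).** A measurable $\hat H$ solves $\hat H_\eta-P_\eta\hat H_\eta=H_\eta-h(\eta)$, and $\int\|\hat H_\eta(x')\|^qP_\eta(x,\mathrm dx')\le\sigma^q$ for all $\eta,x$.

**A6.** $\sup_x\|P_\eta\hat H_\eta(x)-P_{\eta'}\hat H_{\eta'}(x)\|\le K\|\eta-\eta'\|$.

The Poisson equation assumptions of KMMW imply A5($q$) for every $q$, and A6, with $\sigma=L_{PH}^{(0)}$ and $K=L_{PH}^{(1)}$.

**The averaging rule.** Let $p\in(1,2]$, and put
$$\nu=p-1,\qquad\kappa=\frac{\nu}{100\chi},\qquad r(u)=\Big(\frac{\kappa}{\rho u}\Big)^{1/\nu}.$$
Let $t_k=\sum_{j\le k}\gamma_j$ and $T=t_n$. Let $\eta(t)$ be the piecewise linear path with $\eta(t_k)=\eta_k$. Call a closed interval $I\subset[0,T]$ of positive length *rough* if
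$$D(I):=\min_{a\in\mathbb R^d}\int_I\|\eta(t)-a\|^2\,\mathrm dt\ \ge\ |I|\,r(|I|)^2 .$$
Let $\ell(t)$ be the smaller of $t$ and the length of the shortest rough interval containing $t$. If there is no such interval, $\ell(t)=t$. With $\tau=\kappa\ell$, define
$$\mu_t(s)=\frac1{\tau(s)}\exp\Big(-\int_s^t\frac{\mathrm du}{\tau(u)}\Big),\qquad y(t)=\int_0^t\mu_t(s)\,\eta(s)\,\mathrm ds.\tag{3}$$
Thus $y$ is an exponential moving average whose memory shrinks where the iterates spread quickly. The output is $\bar\eta=y(t^\star)$, where $t^\star$ is independent and uniform on $(0,T]$. It is a convex combination of the iterates, computed after the run. The rule does not use $\sigma$, $K$ or $b$.

**Theorem 1.** *Let $p\in(1,2]$. Assume A1, A2, A3($p$), and either A4(4), or A5(4) and A6. Let the step sizes be deterministic and non-increasing, with $(L+K)\gamma_1\le\kappa$. Then*
$$\mathbb E\|h(\bar\eta)\|^2\le Cb^2+C\,\frac{c_1\Delta+\rho^{\frac2{p+1}}\sigma^{\frac{4p}{p+1}}\sum_{k=1}^n\gamma_k^{\frac{3p+1}{p+1}}+\sigma^2\sum_{k=1}^n\big((L+K)^2\gamma_k^3+\gamma_k/k\big)}{\sum_{k=1}^n\gamma_k}.\tag{4}$$

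A constant step size proportional to $n^{-(p+1)/(3p+1)}$ keeps the numerator bounded, and gives
$$\mathbb E\|h(\bar\eta)\|^2\le Cb^2+O\big(n^{-2p/(3p+1)}\big).$$
The exponent exceeds $1/2$ for every $p>1$ and equals $4/7$ at $p=2$. The horizon-free choice $\gamma_k\propto k^{-(p+1)/(3p+1)}$ costs a factor $\log n$. The constant $K$ enters the leading term in KMMW, but only a lower-order term here.

The price is the bias term $C(c_0+c_1^2d_0^2)$ in place of KMMW's $2c_0$. The two have the same order in both applications. The next result shows that the exponent cannot be improved and that $d_0$ cannot be dropped.

**Proposition 1.** *Fix $n$. Consider (1) in $\mathbb R^3$ with $\eta_0=0$ and any step sizes in $(0,1]$, possibly chosen from the past iterates. Let $\hat\eta$ be any, possibly randomized, function of $\eta_0,\dots,\eta_n$. Each statement below holds for some instance with martingale noise of norm one and with $\Delta,L,\rho$ bounded by an absolute constant.*

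*(a) For any given $p\in[1,2]$: $h=\nabla V$, A3($p$) holds, and $\mathbb E\|h(\hat\eta)\|^2\ge10^{-6}n^{-2p/(3p+1)}$.*

*(b) A1, A2 and A3(2) hold with $c_0=0$ and $c_1=d_0=d_1=1$, and $\mathbb E\|h(\hat\eta)\|^2\ge n^{-1/2}/2$.*

The case $p=1$ of (a) shows that a Lipschitz field is not enough to beat $n^{-1/2}$. If a first-moment bound suffices, one can use a fixed window that involves no problem constants.

**Corollary 1.** *Under the assumptions of Theorem 1, let $p=2$, $b=0$ and $\gamma_k=n^{-3/7}$. Put $u=n^{1/7}$. Let $\tilde\eta$ be the mean of $\eta(\cdot)$ on $[t,t+u]$, with $t$ independent and uniform on $[0,T-2u]$. Then $\mathbb E\|h(\tilde\eta)\|=O(n^{-2/7})$.*

**Smoother mean fields.** Now let $\mathcal H=\mathbb R^d$, $p>1$ and $\varepsilon\in(0,1]$. Set
$$\beta=\varepsilon^{1-1/p},\qquad B=\lceil\varepsilon^{-1-1/p}\rceil,\qquad J=\lceil\varepsilon^{-2}\rceil.$$
Let $\tilde h(z)$ be the average of the next $B$ drifts with the parameter held at $z$. The chain is never reset. Let $\phi_0,\dots,\phi_m$ be the Lagrange basis polynomials for the nodes $0,\dots,m$, and put $a_i=\phi_i(0)-(1-\beta)\phi_i(-\beta)$.

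Start from $z_0=\eta_0$, with $G_0$ the average of $J$ drifts at $z_0$. For $1\le j<J$, with the convention $0/0=0$, set
$$z_j=z_{j-1}-\varepsilon\frac{G_{j-1}}{\|G_{j-1}\|},\qquad G_j=(1-\beta)G_{j-1}+\sum_{i=0}^ma_i\,\tilde h\Big(z_j+\frac i\beta(z_j-z_{j-1})\Big).\tag{5}$$
Return $z_N$, where $N$ is uniform among the $\lceil J/2\rceil$ indices with the smallest $\|G_j\|$.

**Theorem 2.** *Let $p>1$. Assume A1, A2, A3($p$), and either A4(2) or A5(2). Scheme (5) uses $n\le C\varepsilon^{-3-1/p}$ samples, and*
$$\mathbb E\|h(z_N)\|^2\le Cb^2+C(c_1^2\Delta^2+L^2+\rho^2+\sigma^2)\,\varepsilon^2=Cb^2+O\big(n^{-2p/(3p+1)}\big).$$

**Related Studies.** The exponents above have appeared for unbiased gradients with independent noise. The closest result to Theorem 1 is that of Fang, Lin and Zhang (2019). For Lipschitz Hessians and bounded or sub-Gaussian noise, they show that a local average of SGD iterates attains $n^{-4/7}$ up to logarithms. Their proof uses a quadratic model of the objective, which has no counterpart under A1. Theorem 1 allows non-gradient fields, bias, state-dependent noise and decreasing steps. Even for SGD, it removes the logarithms from the first-order guarantee and needs only four moments.

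Cutkosky and Mehta (2020) obtain $\mathbb E\|\nabla V\|=O(n^{-2/7})$ for a different algorithm, which combines normalization with the implicit gradient transport of Arnold et al. (2019). For constant $\tau$, our identity (7) is a continuous-time form of that transport. He (2024) uses several extrapolation points to reach the exponent of Theorem 2, up to logarithms, for gradients with independent noise. Scheme (5) adapts that idea to the present model.

Drori and Shamir (2020) prove lower bounds for SGD in a dimension that grows with $n$. Proposition 1 borrows their device of transverse noise that raises the objective. The Poisson decomposition used below is classical (Benveniste et al., 1990).

### 2.1 Convergence Analysis

We prove Theorem 1 here. The lemmas and the remaining results are proved in the appendices. The idea is to apply the Lyapunov argument to $y$ rather than to the iterates. The errors caused by nonlinearity and by the varying memory are then charged to a small fraction of the energy
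$$W=\int_0^T\|w\|^2,\qquad w=-\dot y.$$

**Properties of the average.** The quantity $D(I)$ increases with $I$, while $u\,r(u)^2$ decreases in $u$. Hence any subinterval of $[0,T]$ that contains a rough interval is rough, and so $\ell$ is 1-Lipschitz. Since the path is bounded and $r(0+)=\infty$, rough intervals have lengths bounded away from zero, and they form a compact family. In particular, $\ell(t)=t$ near zero and $\ell>0$ on $(0,T]$.

It follows that $\mu_t$ is a probability density on $(0,t]$, with
$$\mu_t(0+)=0,\qquad\mu_t(t)=1/\tau(t),\qquad\partial_s\mu_t=(1-\dot\tau)\mu_t/\tau\ge0.$$

For bounded $f$, write $(\mathsf Mf)(t)=\int_0^t\mu_t(s)f(s)\,\mathrm ds$. Then $F=\mathsf Mf$ is the unique bounded solution of $\tau\dot F=f-F$ on $(0,T]$, because nonzero homogeneous solutions blow up at zero. If $f\ge0$, integration by parts gives $\int f=\tau(T)F(T)+\int(1-\dot\tau)F$. With Jensen's inequality and $|\dot\tau|\le\kappa$, we get for vector-valued $f$
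$$\int_0^T\|\mathsf Mf\|^2\le2\int_0^T\|f\|^2.\tag{6}$$

Finally, $\eta=y-\tau w$. The function $w$ is bounded, since $\|y(t)-\eta(t)\|=O(t)$. Differentiating gives $\tau\dot w=-\dot\eta-\dot\tau w-w$, that is,
$$w=\mathsf M(-\dot\eta-\dot\tau w).\tag{7}$$

**Lemma 1.** *Under A1 and A2, for all $z\in\mathcal H$ and $v\in\mathbb R^d$,*
$$\|v\|^2\le4c_1\langle\nabla V(z),v\rangle+4b^2+6\chi^2\|v-h(z)\|^2.$$

The next lemma says that the memory is short enough for $h$ to look affine.

**Lemma 2.** *Under A3($p$), $\int_0^T\|\mathsf M(h\circ\eta)-h\circ y\|^2\le2\kappa^2W$.*

Conversely, the memory can be short only where energy is spent. Put $g(u)=r(u)^2/u^2$, which is proportional to $u^{-2-2/\nu}$.

**Lemma 3.** *Every rough interval satisfies $D(I)\le2|I|^2\int_I\|w\|^2$. Moreover,*
$$\int_{\{t:\,\ell(t)<t\}}g(\ell(t))\,\mathrm dt\le8W.$$

These lemmas yield an inequality that makes no probabilistic assumption.

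**Proposition 2.** *Assume A1, A2 and A3($p$), with $p\in(1,2]$. Suppose $-\dot\eta=h\circ\eta+\epsilon+\zeta$ for bounded measurable functions $\epsilon,\zeta$. Define*
$$Z_t(u)=\sup_{0\le s\le t}\frac{\|\int_s^t\epsilon\|}{t-s+u},\qquad\mathcal N(t)=Z_t(t)^2+\sup_{u>0}\big(Z_t(u)^2-\kappa^4g(u)\big)_+ .$$
*Then*
$$W+\int_0^T\|h(y)\|^2\le C\Big(c_1\Delta+b^2T+\int_0^T\big(\mathcal N+\|\zeta\|^2\big)\Big).$$

**Proof.** By Fubini's theorem, $(\mathsf M\epsilon)(t)=\int_0^t\partial_s\mu_t(s)\big(\int_s^t\epsilon\big)\,\mathrm ds$. Since $\partial_s\mu_t\ge0$,
$$\|(\mathsf M\epsilon)(t)\|\le Z_t(\ell(t))\int_0^t\partial_s\mu_t(s)\,\big(t-s+\ell(t)\big)\,\mathrm ds=(1+\kappa^{-1})\,Z_t(\ell(t)).$$
Also $Z_t(\ell(t))^2\le\mathcal N(t)+\kappa^4g(\ell(t))\mathbf 1\{\ell(t)<t\}$. Lemma 3 therefore gives
$$\int\|\mathsf M\epsilon\|^2\le16\kappa^2W+2\kappa^{-2}\int\mathcal N.$$

By (7),
$$w-h(y)=\big(\mathsf M(h\circ\eta)-h(y)\big)+\mathsf M\epsilon+\mathsf M\zeta-\mathsf M(\dot\tau w).$$
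Put $E=\int(\kappa^{-2}\mathcal N+\|\zeta\|^2)$. Lemma 2 and (6) yield
$$\int\|w-h(y)\|^2\le80\kappa^2W+8E.\tag{8}$$

Apply Lemma 1 with $z=y(t)$ and $v=w(t)$, and integrate. Since $\int\langle\nabla V(y),w\rangle=V(\eta_0)-V(y(T))\le\Delta$,
$$W\le4c_1\Delta+4b^2T+480\chi^2\kappa^2W+48\chi^2E.$$
As $480\chi^2\kappa^2<1/2$, this bounds $W$. Inequality (8) then bounds $\int\|h(y)\|^2$. ∎

**Proof of Theorem 1.** In Case 2, put $U_k=P_{\eta_k}\hat H_{\eta_k}(X_k)$ and $\xi_{k+1}=\hat H_{\eta_k}(X_{k+1})-U_k$. The Poisson equation gives
$$e_{k+1}=\xi_{k+1}+U_k-U_{k+1}+\big(U_{k+1}-P_{\eta_k}\hat H_{\eta_k}(X_{k+1})\big).$$
By A6, the last bracket has norm at most $K\gamma_{k+1}\|H_{k+1}\|$. In Case 1, put $U_k=0$ and $\xi_k=e_k$. In both cases $(\xi_k)$ is a martingale difference sequence, $\|\xi_k\|_4\le2\sigma$ and $\|U_k\|\le\sigma$.

For $t\in[t_k,t_{k+1})$, define
$$\epsilon(t)=\xi_{k+1}+U_k-U_{k+1},\qquad\zeta(t)=H_{k+1}-h(\eta(t))-\epsilon(t).$$
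Since $h$ is $L$-Lipschitz,
$$\|\zeta(t)\|\le(L+K)\gamma_{k+1}\|H_{k+1}\|\le\kappa\|H_{k+1}\|.\tag{9}$$

Apply Lemma 1 with $z=\eta(t)$ and $v=H_{k+1}$. Integrate over $[t_k,t_{k+1}]$ and absorb $\zeta$, using (9) and $12\chi^2\kappa^2\le1/2$. This gives
$$\gamma_{k+1}\|H_{k+1}\|^2\le8c_1\big(V(\eta_k)-V(\eta_{k+1})\big)+\gamma_{k+1}\big(8b^2+24\chi^2\|\epsilon(t_k)\|^2\big).$$
Multiply by $(L+K)^2\gamma_{k+1}^2$ and sum over $k$. These weights are non-increasing and at most one, so the weighted differences of $V$ sum to at most $\Delta$. By (9),
$$\mathbb E\int_0^T\|\zeta\|^2\le C\Big(c_1\Delta+b^2T+(L+K)^2\sigma^2\sum_k\gamma_k^3\Big).\tag{10}$$
The remaining term is controlled as follows.

**Lemma 4.** *For this choice of $\epsilon$,*
$$\mathbb E\int_0^T\mathcal N\le C\rho^{\frac2{p+1}}\sigma^{\frac{4p}{p+1}}\sum_k\gamma_k^{\frac{3p+1}{p+1}}+C\sigma^2\sum_k\frac{\gamma_k}k.$$

Since $\mathbb E\|h(\bar\eta)\|^2=T^{-1}\mathbb E\int_0^T\|h(y)\|^2$, Proposition 2, (10) and Lemma 4 prove (4). ∎

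## 3. Applications

We keep the models and assumptions of KMMW. Only A3 needs to be checked.

### 3.1 Online EM for Gaussian Mixtures

The regularized online EM recursion of KMMW (Section 3.1) has drift $H_s(Y)=s-\bar s(Y;\bar\theta(s))$, where $\bar s$ is the E-step and $\bar\theta$ is the M-step. The observations are i.i.d. and bounded. For step sizes at most one, the iterates stay in a compact convex set $\mathsf S$, so A4(4) holds. Their Proposition 4, as restated in their Appendix B, gives A1 and A2 with $c_0=d_0=0$. Here $V$ is the regularized Kullback–Leibler divergence.

The M-step is a rational map. The regularization keeps its denominators and the mixture weights positive on $\mathsf S$. Hence $H_s(Y)$ is jointly smooth in $(s,Y)$ near a compact set. Differentiating under the expectation gives A3(2). Theorem 1 and A2 now yield the following.

**Corollary 2.** *With $\gamma_k=n^{-3/7}$, the averaged statistic satisfies $\mathbb E\|\nabla V(\bar\eta)\|^2=O(n^{-4/7})$.*

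### 3.2 Policy Gradient for Average Reward

Consider the soft-max policy gradient method of KMMW (Section 3.2), with trace parameter $\lambda<1$ and average reward $\mathcal J$. They assume bounded features and rewards, and state-action matrices $Q_\eta$ that are geometrically ergodic uniformly in $\eta$. Take $V=-\mathcal J$. Their Propositions 6 and 7 give A5, A6, A1 and A2, with $c_1=2$, $d_1=1$ and $c_0=d_0^2=(1-\lambda)^2\Gamma^2$ for a model constant $\Gamma$.

By their Appendix C, the mean field is, up to sign,
$$h_i(\eta)=\upsilon_\eta^\top\,\mathrm{Diag}(\partial_i\log\Pi_\eta)\,(I-\lambda Q_\eta)^{-1}\mathbf r .$$
Here $\upsilon_\eta$ is the stationary law, $\Pi_\eta$ the policy and $\mathbf r$ the reward vector. The soft-max form makes $Q_\eta$, $\nabla\log\Pi_\eta$ and $(I-\lambda Q_\eta)^{-1}$ bounded together with all their derivatives. Uniform ergodicity bounds $F_\eta=(I-Q_\eta+\mathbf 1\upsilon_\eta^\top)^{-1}$. The identities
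$$\partial\upsilon^\top=\upsilon^\top(\partial Q)F,\qquad\partial F=F(\partial Q-\mathbf 1\,\partial\upsilon^\top)F$$
then bound every derivative of $\upsilon_\eta$ by induction. So A3($p$) holds for all $p$, and Theorems 1 and 2 apply.

**Corollary 3.** *With $\gamma_k=n^{-3/7}$,*
$$\mathbb E\|\nabla\mathcal J(\bar\eta)\|^2\le C(1-\lambda)^2\Gamma^2+O(n^{-4/7}).$$
*For any $\delta>0$, scheme (5) with $p$ large enough replaces the last term by $O(n^{-2/3+\delta})$.*

**Related Studies.** Ganesh et al. (2024) accelerate average-reward policy gradient by gradient transport and by Hessian estimates, using value estimators specific to that problem. The first part of Corollary 3 concerns the unmodified update.

## 4. Conclusion

Smoothness of the mean field improves the rate of biased SA with state-dependent Markov noise from $n^{-1/2}$ to $n^{-2p/(3p+1)}$, with no gradient structure. For $p\le2$, averaging the iterates is enough, and the rate is the best the recursion allows with bounded steps. For $p>2$, our result uses extrapolation.

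## Appendix A. Analysis of the Averaged Scheme

### A.1 Proof of Lemma 1

Write $h=h(z)$ and $a=v-h$. By A1, A2 and Young's inequality,
$$c_1\langle\nabla V(z),v\rangle\ge\|h\|^2-c_0-(c_1d_0+\chi\|h\|)\|a\|\ge\tfrac12\|h\|^2-b^2-\chi^2\|a\|^2.$$
Now use $\|h\|^2\ge\frac12\|v\|^2-\|a\|^2$ and $\chi\ge1$. ∎

### A.2 Proof of Lemma 2

Let $S(t)^2=\int_0^t\mu_t(s)\|\eta(s)-y(t)\|^2\,\mathrm ds$. We first show that $S\le r(\tau)$.

Fix $t>0$, and put $\tau_0=\tau(t)$, $s=t-4\tau_0$ and $I=[t-8\tau_0,t]$. Since $|I|<\ell(t)$, the interval $I$ lies in $(0,T]$ and is not rough. As $2/\nu\ge2$,
$$D(I)\le8\tau_0\,r(8\tau_0)^2\le\tau_0\,r(\tau_0)^2/8.$$
On $I$ we have $0.9\tau_0\le\tau\le1.1\tau_0$. Hence $\omega:=\exp(-\int_s^t1/\tau)\le1/30$, and $\mu_s$ gives mass at least $1/2$ to $[t-8\tau_0,s]$.

Let $a$ attain the minimum in $D(I)$. We have $\mu_t=\omega\mu_s$ on $(0,s]$ and $\mu_t\le1/\tau_0$. Therefore
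$$S(t)^2\le\int\mu_t\|\eta-a\|^2\le\frac{D(I)}{\tau_0}+\omega\big(S(s)^2+\|y(s)-a\|^2\big).$$
Next, integrate $\|y(s)-a\|^2\le2\|y(s)-\eta(\cdot)\|^2+2\|\eta(\cdot)-a\|^2$ against $\mu_s$ over $[t-8\tau_0,s]$. Since $\mu_s\le1/(0.9\tau_0)$, this gives
$$\|y(s)-a\|^2\le4S(s)^2+5D(I)/\tau_0.$$
The last three displays imply $S(t)^2\le r(\tau_0)^2/6+S(s)^2/6$.

By Bernoulli's inequality, $r(\tau(s))^2\le(1-4\kappa)^{-2/\nu}r(\tau_0)^2\le2r(\tau_0)^2$. The number $M=\sup_tS(t)^2/r(\tau(t))^2$ is finite and satisfies $M\le1/6+M/3$. Thus $S\le r(\tau)$.

Now expand $h$ around $y(t)$. The linear term has zero $\mu_t$-mean, so A3 and Jensen's inequality give
$$\|\mathsf M(h\circ\eta)-h(y)\|\le\rho S^{1+\nu}\le\rho\,r(\tau)^\nu S=\kappa S/\tau.$$
Differentiating $S^2=\mathsf M\|\eta\|^2-\|y\|^2$ gives $\tau(S^2)'=\|\eta-y\|^2-S^2$. Hence
$$(S^2/\tau)'=\|w\|^2-(1+\dot\tau)S^2/\tau^2.$$
Since $S^2/\tau\to0$ at zero, $\int S^2/\tau^2\le W/(1-\kappa)\le2W$. ∎

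### A.3 Proof of Lemma 3

Let $I$ be rough, with right endpoint $t'$. On $I$ we have $\tau\le\kappa|I|$, so
$$D(I)^{1/2}\le\|\tau w\|_{L^2(I)}+\|y-y(t')\|_{L^2(I)}\le(\kappa+1)\,|I|\,\|w\|_{L^2(I)}.$$
This proves the first claim. Together with roughness, it gives
$$|I|\,g(|I|)\le2\int_I\|w\|^2.\tag{11}$$

We now use a Vitali-type selection. Choose $I_1,I_2,\dots$ successively, each a shortest rough interval whose interior misses those already chosen. The process stops, because lengths are bounded below. Every rough interval $I$ overlaps a chosen one, and the first such $I_i$ has $|I_i|\le|I|$.

If $\ell(t)<t$, apply this to a shortest rough interval containing $t$. We get $\ell(t)\ge\max\{|I_i|,\operatorname{dist}(t,I_i)\}$ for some $i$. Since $g$ is a power with exponent at most $-4$,
$$\int_{\mathbb R}g\big(\max\{|I_i|,\operatorname{dist}(t,I_i)\}\big)\,\mathrm dt\le\big(3+\tfrac23\big)\,|I_i|\,g(|I_i|).$$
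Sum over $i$ and use (11). ∎

### A.4 Proof of Lemma 4

We may assume $\sigma>0$. Let $\gamma(t)=\gamma_{k+1}$ on $[t_k,t_{k+1})$ and $\bar\gamma(t)=t^{-1}\int_0^t\gamma$. Fix $t$, and put $v=\sigma^2\bar\gamma(t)$.

*Moments of $Z_t$.* For $u>0$, let $A=[(t-u)_+,t]$ and $l_k=|A\cap[t_{k-1},t_k]|$. Because $\gamma(\cdot)$ is non-increasing,
$$\sum_kl_k^2\le\int_A\gamma\le u\bar\gamma(t).$$
Consider $\sup_{s\in A}\|\int_s^t\epsilon\|$.

- The $\xi$ terms contribute at most twice the maximum norm of the martingale with increments $l_k\xi_k$. The Burkholder–Davis–Gundy inequality in Hilbert space and Minkowski's inequality bound this in $L^4$ by $C\sigma(\sum l_k^2)^{1/2}$.
- For the $U$ terms, $[s,t]$ consists of at most two incomplete steps and one run of complete steps. Each of these three pieces contributes at most $2\sigma\max_kl_k$. For the run, this follows from summation by parts and monotonicity of the steps.

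So the supremum has $L^4$ norm at most $C\sqrt{uv}$. Splitting the range of $t-s$ dyadically gives
$$\|Z_t(u)\|_4\le\sum_{i\ge0}\frac{2C\sqrt{2^iuv}}{2^iu}\le C\sqrt{v/u}.\tag{12}$$

*The supremum in $\mathcal N$.* Let $u_0$ solve $u_0g(u_0)=v$. Both $Z_t$ and $g$ are non-increasing, and $(z^2-a)_+\le z^4/a$ for $a>0$. By (12),
$$\mathbb E\sup_u\big(Z_t(u)^2-\kappa^4g(u)\big)_+\le\mathbb EZ_t(u_0)^2+\sum_{i\ge1}\frac{\mathbb EZ_t(2^{-i}u_0)^4}{\kappa^4g(2^{1-i}u_0)}\le\frac{Cv}{u_0}\Big(1+\sum_{i\ge1}2^{2i-4(i-1)}\Big).$$
The series converges. Solving for $u_0$ gives $v/u_0=(\rho/\kappa)^{2/(p+1)}v^\alpha$, where $\alpha=2p/(p+1)>1$. By Hardy's inequality,
$$\int_0^T\bar\gamma^\alpha\le\Big(\frac\alpha{\alpha-1}\Big)^\alpha\sum_k\gamma_k^{1+\alpha}.$$
This yields the first term of the lemma.

*The term $Z_t(t)^2$.* For $t\le\gamma_1$, use $Z_t(t)\le\|\epsilon(0)\|$. For larger $t$, use (12). Since $t_{k-1}\ge(k-1)\gamma_k$,
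$$\mathbb E\int_0^TZ_t(t)^2\,\mathrm dt\le C\sigma^2\Big(\gamma_1+\int_0^T\frac{\gamma(s)}{\max\{s,\gamma_1\}}\,\mathrm ds\Big)\le C\sigma^2\sum_k\frac{\gamma_k}k.\qquad∎$$

### A.5 Proof of Corollary 1

Here $T=u^4$ and $\gamma_k=u^{-3}$. Proposition 2, (10) and Lemma 4 give $\mathbb EW=O(1)$ and $\mathbb E\int\|\zeta\|^2=O(1)$. With $I=[t,t+u]$, A3(2) gives
$$\|h(\tilde\eta)\|\le\frac{\rho D(I)}u+\frac{\|\eta(t)-\eta(t+u)\|}u+\frac1u\Big\|\int_I\epsilon\Big\|+\frac1u\int_I\|\zeta\|.$$
We show that each term has mean $O(u^{-2})=O(n^{-2/7})$.

By Lemma 3, every interval satisfies
$$D(I)\le|I|\,r(|I|)^2+2|I|^2\int_I\|w\|^2.\tag{13}$$
Averaging over $t$, the first term has mean $O(u^{-2}+u^2/T)=O(u^{-2})$.

For the second term, note that
$$\int_{iu}^{(i+1)u}\|\eta(s)-\eta(s+u)\|^2\,\mathrm ds\le2D\big([iu,(i+2)u]\big).$$
Summing over $0\le i\le T/u-2$ and using (13) gives $\mathbb E\|\eta(t)-\eta(t+u)\|^2=O(u^{-2})$, as required.

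The third term has mean $O(\sqrt{\gamma_1/u})$ by (12). The fourth has mean $O(T^{-1/2})$ by the Cauchy–Schwarz inequality. ∎

## Appendix B. Analysis of the Extrapolated Scheme

We prove Theorem 2. The number of samples is at most $J+(m+1)BJ\le C\varepsilon^{-3-1/p}$.

*Tracking error.* We have $|a_i|\le C\beta$. Every polynomial $P$ of degree at most $m$ satisfies
$$\sum_ia_iP(i)=P(0)-(1-\beta)P(-\beta).$$
Apply this to the Taylor polynomial at zero of $f(s)=h(z_j+s(z_j-z_{j-1})/\beta)$. Since $(\varepsilon/\beta)^p=\varepsilon$, the remainder at $s$ is at most $\rho\varepsilon|s|^p$. Therefore
$$\Big\|\sum_ia_if(i)-h(z_j)+(1-\beta)h(z_{j-1})\Big\|\le C\beta\rho\varepsilon.$$

While the parameter is held fixed, the Poisson decomposition telescopes. Thus $\tilde h(z)-h(z)$ is an average of $B$ martingale differences with second moments at most $\sigma^2$, plus a vector of norm at most $2\sigma/B$. In Case 1 that vector is zero.

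Consequently $\delta_j=G_j-h(z_j)$ satisfies
$$\delta_j=(1-\beta)\delta_{j-1}+M_j+R_j,$$
where the $M_j$ are martingale differences, $\mathbb E\|M_j\|^2\le C\beta^2\sigma^2/B$, and $\|R_j\|\le C\beta(\rho\varepsilon+\sigma/B)$. Likewise, $\mathbb E\|\delta_0\|^2\le C\sigma^2/J$. Unrolling the recursion, and using $\beta/B\le\varepsilon^2$ and $1/B\le\varepsilon$, gives
$$\mathbb E\|\delta_j\|^2\le C(\sigma^2+\rho^2)\varepsilon^2.\tag{14}$$

*Descent.* Define $z_J$ by (5), and put $A_j^2=4b^2+6\chi^2(\|\delta_j\|+L\varepsilon)^2$. We claim that
$$\|G_j\|\le\frac{4c_1}\varepsilon\big(V(z_j)-V(z_{j+1})\big)+9\chi A_j.$$
If $\|G_j\|>A_j$, average Lemma 1 with $v=G_j$ along the segment $[z_j,z_{j+1}]$ and divide by $\|G_j\|$. If $\|G_j\|\le A_j$, A2 gives $c_1\|\nabla V\|\le2\chi A_j$ on that segment, so the right-hand side is at least $A_j$. This proves the claim.

Since $\varepsilon J\ge1/\varepsilon$, summing over $j$ gives
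$$\bar G:=\frac1J\sum_{j<J}\|G_j\|\le4c_1\Delta\varepsilon+\frac{9\chi}J\sum_{j<J}A_j.$$
By the choice of $N$, we have $\|G_N\|\le2\bar G$ and $\mathbb E\|\delta_N\|^2\le\frac2J\sum_j\mathbb E\|\delta_j\|^2$. The theorem follows from $\|h(z_N)\|^2\le8\bar G^2+2\|\delta_N\|^2$ and (14). ∎

## Appendix C. Lower Bounds on the Rate of the SA Scheme

We prove Proposition 1. Write $\eta=(u,z)\in\mathbb R^2\times\mathbb R$. The noise $e_{k+1}$ is an independent random sign times a unit vector in the $u$-plane orthogonal to $u_k$. Let $\varphi$ be a smooth convex function with $\varphi(s)=|s|$ for $|s|\ge1$.

In each part we construct two instances that produce the same trajectory and satisfy $\|h_1\|^2+\|h_2\|^2\ge\varepsilon^2$ everywhere. One of them must then have $\mathbb E\|h(\hat\eta)\|^2\ge\varepsilon^2/2$.

**Part (a).** Put $R=n^{-1/(3p+1)}/10$, $\lambda=R^{p-1}/6$ and $\varepsilon=\lambda R$. Choose a smooth $\psi$ with $\psi=0$ on $[0,1]$, $\psi=2$ on $[6,\infty)$ and $0\le\psi'\le1/2$. Let $s_1=1/\varepsilon+1$ and $s_2=1/\varepsilon+3$. Define $h_i=\nabla V_i$, where
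$$V_i(u,z)=\lambda\|u\|^2+\varepsilon R\,\psi(\|u\|^2/R^2)\sin(z/R)+\varepsilon\varphi(z-s_i).$$
The middle term has the form $R^{p+1}F(\eta/R)$, with $F$ fixed and all its derivatives bounded. Hence A3($p$) holds with absolute constants. Also $\Delta\le2$.

With $a=\|u\|^2/R^2$ and $\theta=z/R$,
$$\nabla_uV_i=2\lambda\big(1+\psi'(a)\sin\theta\big)u,\qquad\partial_zV_i=\varepsilon\big(\psi(a)\cos\theta+\varphi'(z-s_i)\big).$$
If $a\ge1$, then $\|\nabla_uV_i\|\ge\varepsilon$. If $a<1$, then $|\partial_zV_i|=\varepsilon$ for at least one $i$. The two fields agree on $\{z\le1/\varepsilon\}$, so it remains to show that the iterates stay there.

We first bound the time spent in $\{a\le6\}$. Write $\gamma=\gamma_{k+1}$ and $A_k=\min\{a_k,7\}$. By orthogonality of the noise,
$$a_{k+1}\ge(1-6\gamma\lambda)a_k+\gamma^2/R^2\ge A_k-42\gamma\lambda+\gamma^2/R^2\ge A_k+\gamma\lambda-500\varepsilon^2.$$
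Hence $A_{k+1}\ge A_k+\gamma\lambda\mathbf 1\{a_k\le6\}-500\varepsilon^2$. Summing gives
$$\lambda\sum_{k<n}\gamma_{k+1}\mathbf 1\{a_k\le6\}\le7+500n\varepsilon^2.\tag{15}$$

Let $\Phi(\theta)=\int_0^\theta\mathbf 1\{\operatorname{dist}(s,2\pi\mathbb Z)\le1/2\}\,\mathrm ds$. We have $|\theta_{k+1}-\theta_k|\le3\gamma\lambda\le1/2$. So a step can increase $\Phi$ only if $\theta$ increases and $\operatorname{dist}(\theta_k,2\pi\mathbb Z)\le1$. This is impossible when $a_k>6$, because then $\partial_zV_i\ge\varepsilon(2\cos1-1)>0$.

By (15), $\Phi(\theta_k)\le21+1500n\varepsilon^2$ for all $k\le n$. Since $\Phi(\theta)\ge\theta/(2\pi)-1$,
$$\varepsilon z_k\le2\pi\varepsilon R\,(22+1500n\varepsilon^2)\le1.$$
The trajectories therefore coincide, and $\varepsilon^2/2\ge10^{-6}n^{-2p/(3p+1)}$.

**Part (b).** Put $\varepsilon=n^{-1/4}$, $s_1=1$ and $s_2=3$. Define
$$V_i(u,z)=\varphi\big(\sqrt{1+\|u\|^2}+\varepsilon z+s_i\big),\qquad h_i=(0,0,\partial_zV_i).$$
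Then $\langle\nabla V_i,h_i\rangle=\|h_i\|^2$ and $\|\nabla V_i\|\le1+\|h_i\|$. Also $\Delta\le4$, and A3(2) holds with absolute constants. At every point, one of the two arguments of $\varphi$ has modulus at least one, so $\|h_1\|^2+\|h_2\|^2\ge\varepsilon^2$.

Along either trajectory, $\|u_k\|^2=\sum_{j\le k}\gamma_j^2$. By the Cauchy–Schwarz inequality,
$$\varepsilon z_k\ge-\varepsilon^2\sum_{j\le k}\gamma_j\ge-\|u_k\|.$$
Both arguments of $\varphi$ thus stay above one. Hence $h_1=h_2=(0,0,\varepsilon)$ along the path, and the trajectories coincide. ∎
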